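# Resilient Approximate Consensus without Network Robustness: Memoryless Ternary Control with Arbitrarily Small Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with up to $F$ misbehaving nodes can reach agreement under well-known connectivity conditions, provided that messages are relayed. Memoryless nearest-neighbor protocols need much stronger, robustness-type conditions if normal nodes must stay within the range of their initial values. This paper shows that an arbitrarily small slack in that requirement changes the picture. We use ternary controllers in which the quantized state of a node decides which of its labelled neighbors it ignores.

A static deterministic controller achieves approximate consensus on every $(2F+1)$-connected undirected graph of minimum degree at least $3F$, under arbitrary misbehavior, independent clocks and unbounded delays. With one coin flip per update, bounded update intervals and no delays, the controller succeeds almost surely on every directed graph on which any protocol can succeed for all such update times. The same holds, on a larger class of graphs, for misbehaving outputs with bounded rate. These results use a quantization step equal to the slack divided by $\binom nF$, and the time bound for the randomized controller is exponential.

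## 1 Introduction

A distributed control system is useful only if a few faulty or compromised units cannot take it over. The standard test case is resilient consensus [1], and the basic question is how much connectivity it requires. There are two established answers, depending on what the nodes are allowed to do.

For unrestricted algorithms, an undirected network of $n$ nodes tolerates $F$ Byzantine nodes exactly when $n\ge 3F+1$ and the graph is $(2F+1)$-connected [2]. The condition for directed graphs was found in [3] and extended to asynchronous approximate consensus in [4]. Weaker conditions are exact when a faulty node must send the same data to all its neighbors [5], [6]. These algorithms relay messages and use knowledge of the graph.

For protocols that keep one state and read only their neighbors, such as mean subsequence reduced (MSR) algorithms, the relevant property is network robustness [7]. A condition of this type is necessary for every deterministic memoryless iteration that keeps normal states within their initial range [8]. The gap is large: a hypercube of any dimension does not tolerate even one Byzantine node [8]. Multi-hop MSR algorithms close the gap by reintroducing relays [9], [10], and may need a relay depth linear in $n$ already for $F=1$ [9].

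Senejohnny, Sundaram, De Persis and Tesi [11] studied nodes with independent clocks, using the ternary controllers of [12]. They require $3F+1$ common neighbors for every pair of normal nodes, or $2F+1$ if errors affect only data acquisition or timing. They also suggest that control saturation may favor resilience. It was later shown that $(2F+1)$-robustness suffices for a ternary MSR protocol with bounded delays [13].

The aim of this paper is to show that saturation makes robustness unnecessary. We let normal nodes leave their initial range by an amount $\varepsilon>0$, as small as desired, and prove three results.

- A static one-hop feedback works on $(2F+1)$-connected undirected graphs of minimum degree at least $3F$, with unbounded delays. The degree condition is automatic for $F=1$, and can be dropped if no edge lies in two triangles. In particular, the $d$-cube tolerates $\lfloor (d-1)/2\rfloor$ Byzantine nodes (Theorem 1 and Corollary 1).
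- With bounded update intervals, no delays, and a sign supplied by a private coin or counter, the feedback works under the condition of [3]. If misbehaving outputs have bounded rate, the weaker condition of [6] suffices (Theorem 2).
- Both conditions are necessary for any protocol that must work for all such update times (Theorem 3).

The mechanism is a ratchet. The real line is divided into cells, and each cell names a set of nodes to be ignored there. Every candidate set of misbehaving nodes recurs periodically. A node with saturated control cannot skip a cell, so the misbehaving nodes can drag the network only as far as the next cell that names them. A group pulled by $F+1$ normal nodes passes every cell, even if no member sees more than one of them, because different members take the lead in different cells.

Enumerating candidate fault sets is the strategy of [3], [5], [6], where it is done in synchronized phases with relays. Here the enumeration is laid out along the state space. Relying on a connected dominating set of trusted nodes is an idea of [14], although here no node is known to be trustworthy. Randomized updates were used for resilient quantized consensus on robust graphs in [15].

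## 2 System definition and main results

Consider a directed graph $\mathcal G$ on $\mathcal I=\{1,\dots,n\}$, and let $1\le F<n$. The set $\mathcal Q_i$ of neighbors of $i$ consists of the nodes from which $i$ receives data. For $S\subseteq\mathcal I$, let $\partial S:=\bigcup_{i\in S}\mathcal Q_i\setminus S$.

Node $i$ has dynamics $\dot x_i=u_i$, with $x_i\in\mathbb R$, and an output $z_i$. The sets of normal and misbehaving nodes are $\mathcal N$ and $\mathcal M$. Let $x_m(t)$ and $x_M(t)$ be the smallest and largest normal states, and let $D_0:=x_M(0)-x_m(0)$.

**Definition 1.** The network reaches approximate consensus with *slack* $\alpha$ and *accuracy* $\beta$ if, for all initial values, normal states remain in $[x_m(0)-\alpha,\,x_M(0)+\alpha]$, and there is a finite $T$ such that $x_M(t)-x_m(t)<\beta$ for all $t\ge T$.

The protocol uses the following quantities.

- A step $\Delta>0$. The *cell* of a value $x$ is $\lfloor x/\Delta\rfloor$, and $c_i(t)$ is the cell of $x_i(t)$.
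- A common list $(\mathcal R_c)_{c\in\mathbb Z}$ of subsets of $\mathcal I$, with period $K$. We set $\varepsilon:=K\Delta$. In the *full list*, the complements of $\mathcal R_0,\dots,\mathcal R_{K-1}$ are the $F$-element subsets of $\mathcal I$, so $K=\binom nF$. The full list does not depend on the edges of $\mathcal G$.
- For each node, an infinite sequence of update times $t^i_0<t^i_1<\dots$ and signs $s^i_k\in\{-1,1\}$. We set $t_{init}:=\max_{i\in\mathcal N}t^i_0$.

### 2.1 Coordination protocol

As in [11], a round of a normal node $i$ comprises four operations.

*(i) Data acquisition.* At $t^i_k$, node $i$ holds an integer report $q_j$ from each $j\in\mathcal Q_i$. Neighbors whose report is missing are skipped.

*(ii) Data transmission.* A normal node $j$ has $z_j=x_j$. Its report is $q_j=c_j(\tau^{ij}_k)$, where $0\le\tau^{ij}_k\le t^i_k$ and $\tau^{ij}_k\to\infty$ as $k\to\infty$. This report is missing for only finitely many $k$.

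*(iii) Control logic.* With $c=c_i(t^i_k)$ and $s=s^i_k$, node $i$ selects
$$
v^i_k=\begin{cases}
-s & \text{if } s(q_j-c)\le-2 \text{ for at least } F+1 \text{ neighbors } j,\\
s & \text{otherwise, if } s(q_j-c)\ge1 \text{ for some } j\in\mathcal Q_i\cap\mathcal R_c,\\
0 & \text{otherwise.}
\end{cases}\tag{1}
$$

*(iv) Timing.* The node applies $u_i=v^i_k$ on $[t^i_k,t^i_k+\theta^i_k)$, which we call a *move*, and $u_i=0$ outside its moves. For a constant $\underline\Delta>0$, the times are arbitrary subject to
$$
\underline\Delta\le\theta^i_k\le\Delta,\qquad t^i_{k+1}\ge t^i_k+\theta^i_k.\tag{2}
$$

The protocol is *static* if all signs equal $1$. In that case a node goes down if $F+1$ neighbors are at least two cells below it. Failing that, it goes up if a neighbor in $\mathcal R_c$ is in a higher cell.

The operation is *prompt* if $t^i_{k+1}=t^i_k+\theta^i_k$ for normal nodes and, from $t_{init}$ on, their reports are present and undelayed. Prompt clocks may still have arbitrary offsets and fluctuating rates.

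We consider two types of misbehavior. Under *generic* misbehavior, the reports of nodes in $\mathcal M$ are arbitrary and may differ between receivers. Under *$L$-rate-limited* misbehavior, with $L\ge1$, each $j\in\mathcal M$ has an $L$-Lipschitz output $z_j$, and from $t_{init}$ on it reports the current cell of $z_j$. The acquisition and timing errors of [11] are $1$-rate-limited.

### 2.2 Assumptions and main results

**Assumption 1.** The set $\mathcal M$ is fixed and $|\mathcal M|\le F$.

**Assumption 2 (Design).** Every set of at most $F$ nodes is disjoint from some $\mathcal R_c$.

The full list satisfies Assumption 2. Call $S\subseteq\mathcal N$ *$c$-closed* if $\partial S\cap\mathcal R_c\cap\mathcal N=\emptyset$. Define
$$
S^0:=S,\qquad S^{m+1}:=S^m\cup\{i\in\mathcal N:\ |\mathcal Q_i\cap S^m|>F\}.
$$

**Assumption 3 (Design).** There is an $\ell\ge1$ such that, for every choice of $\mathcal M$ with $|\mathcal M|\le F$ and every $c$, each nonempty $c$-closed set $S$ satisfies $S^\ell=\mathcal N$.

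A *split* consists of sets $M_0,M_1$ with $|M_0\cup M_1|\le F$, and disjoint nonempty sets $S_0,S_1\subseteq\mathcal I\setminus(M_0\cup M_1)$, such that
$$
|\partial S_0\setminus M_0|\le F,\qquad|\partial S_1\setminus M_1|\le F.\tag{3}
$$
The split is *consistent* if $M_0\cap M_1=\emptyset$.

**Assumption 4 (Design).** The graph has no split.

**Assumption 5 (Design).** The graph has no consistent split.

Assumption 4 restates the condition of [3]. For undirected graphs, it means $n\ge3F+1$ and connectivity at least $2F+1$ [2]. Assumption 5 restates condition NC of [6]. For undirected graphs, it means minimum degree at least $2F$ and connectivity at least $\lfloor3F/2\rfloor+1$ [5].

The first result, proven in Section 4, needs no upper bound on delays or on the time between updates.

**Theorem 1.** *Consider the static protocol under generic misbehavior, and let Assumptions 1–3 hold. Then the network reaches approximate consensus with slack $\varepsilon$ and accuracy $(2\ell+1)\Delta$.*

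*If moreover $\ell=1$ and the operation is prompt, the set of times $t\ge t_{init}$ at which $x_M(t)-x_m(t)>3\Delta$ has measure at most $7(n+1)(D_0+2\varepsilon)$.*

**Corollary 1.** *Assumptions 2 and 3 hold in each of the following cases.*

*(a) The graph is undirected, $(2F+1)$-connected, and has minimum degree at least $3F$. Here the list is full and $\ell=1$.*

*(b) The graph is undirected and $(2F+1)$-connected, and no edge lies in two triangles. Here the list is full and $\ell=F$.*

*(c) The graph satisfies the condition of [8]: after deleting any set of at most $F$ nodes, of any two disjoint nonempty sets one contains a node with more than $F$ neighbors outside that set. Here the list is full and $\ell=n$.*

*(d) The graph is undirected with connectivity at least $CF^2(F+\log n)$, where $C$ is an absolute constant. Here $\ell=1$, and the list is a suitable partition of $\mathcal I$ into $K=F+1$ classes.*

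Case (c) includes all $(2F+1)$-robust graphs. Case (d) shows that the length of the list can be traded for connectivity.

To cover all remaining graphs, we let the signs vary. Let $W:=19n\varepsilon$ and $\lambda:=\lceil3\Delta/\underline\Delta\rceil$. We consider three rules, each with an associated constant $P$.

| Rule | Sign $s^i_k$ | $P$ |
|---|---|---|
| Coins | Independent fair coins, unknown to the timing and to $\mathcal M$ until flipped | $2W$ |
| Counters | $(-1)^{\lfloor k/N_i\rfloor}$, where $N_i=\lceil W/\underline\Delta\rceil\lambda^{i-1}$ | $2\lambda^nW$ |
| Square wave | $(-1)^{\lfloor\sigma/(3W)\rfloor}$, where $\sigma$ is a clock reading within $W$ of $t^i_k$ | $7W$ |

With coins, the protocol remains memoryless and time-invariant. Only the square wave requires any synchronization.

**Theorem 2.** *Consider the protocol with the full list, prompt operation and one of the three sign rules, and let Assumption 1 hold. Suppose that either*

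- *the misbehavior is generic and Assumption 4 holds, in which case set $L:=1$; or*
- *the misbehavior is $L$-rate-limited and Assumption 5 holds.*

*Then the network reaches approximate consensus with slack $\varepsilon$ and accuracy $3LP$. With coins, $T$ is almost surely finite. With the other two rules, $T\le t_{init}+PD_0/\varepsilon$.*

Slack and accuracy both tend to zero as $\Delta\to0$ with $\Delta/\underline\Delta$ fixed. The next result shows that the graph conditions cannot be weakened. Theorems 2 and 3 are proven in Section 5.

**Theorem 3.** *Let the update times be $t^i_k=(k+i/n)\Delta$. Consider any protocol in which a normal node outputs $z_i=x_i$ and computes $u_i\in[-1,1]$ from the graph, the time, its own history, private randomness, and all exact values $z_j(t^i_k)$, $j\in\mathcal Q_i$, sampled so far.*

*If the graph has a split, there are no finite slack and accuracy that the protocol guarantees almost surely against $F$ misbehaving nodes. This holds even if each misbehaving node shows one locally Lipschitz output to all receivers. If the split is consistent, it holds even if misbehaving nodes merely run the protocol on corrupted data, and are therefore $1$-rate-limited.*

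In particular, on undirected graphs the static protocol already has the least possible connectivity requirement when $F=1$, and for every $F$ when no edge lies in two triangles.

*Remark.* By [8], a deterministic memoryless iteration cannot achieve zero slack outside case (c). One stored number removes the slack from the value that a node delivers. Let $y_i(t)$ be the point of $[x_i(t)-\varepsilon,x_i(t)+\varepsilon]$ nearest to $x_i(0)$. This interval meets $[x_m(0),x_M(0)]$, so $y_i(t)\in[x_m(0),x_M(0)]$. The accuracy of the values $y_i$ is worse by at most $2\varepsilon$.

## 3 Invariance and monotonicity properties

This section uses no connectivity assumption. Let $\mu(t)$ and $\nu(t)$ be the lowest and highest cells occupied by normal nodes.

We use three facts. A bounded time interval contains finitely many updates of normal nodes. Traveling a distance at most $\Delta$, as in a move, changes the cell by at most one. Traveling a distance $\Delta$ in one direction changes the cell. These facts and (1) are symmetric under reversing the order of the cells and all signs, so each statement below has a mirror image.

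**Lemma 1.** *Let Assumptions 1 and 2 hold. For any signs and all $t\ge0$,*
$$
\mu(t)\ge\mu(0)-K+1,\qquad\nu(t)\le\nu(0)+K-1.\tag{4}
$$
*In particular, the slack is at most $\varepsilon$. If the operation is prompt and $t\ge t_0\ge t_{init}$, then*
$$
\mu(t)\ge\mu(t_0)-K,\qquad\nu(t)\le\nu(t_0)+K.\tag{5}
$$

*Proof.* By symmetry, it suffices to prove the upper bounds. Among any $K$ consecutive integers there is a $g$ with $\mathcal R_g\cap\mathcal M=\emptyset$. Take such a $g$ in $[\nu(0),\nu(0)+K-1]$.

Suppose that a normal node in cell $g$ selects $+1$, and consider the first update at which this happens. Up to that time no normal node has been above cell $g$, so all normal reports are at most $g$. If the sign is $1$, the selection requires a report above $g$ from a node of $\mathcal R_g$, and that node is normal. If the sign is $-1$, it requires $F+1$ reports above $g$, one of which is normal. Both are impossible, so $\nu(t)\le g$ for all $t$. This gives (4), and $x_i(t)<(\nu(0)+K)\Delta\le x_M(0)+\varepsilon$ for $i\in\mathcal N$.

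For (5), take $g$ in $[\nu(t_0)+1,\nu(t_0)+K]$. Moves in progress at $t_0$ end in cells at most $g$, and subsequent normal reports are undelayed. The same argument therefore applies from $t_0$ on. ∎

The second lemma describes how the lowest cell empties.

**Lemma 2.** *Let Assumption 1 hold and the operation be prompt. Let $a\ge t_{init}$ and $a+\Delta\le b\le\infty$. Suppose that all normal updates in $[a,b)$ have sign $1$, and that $\mu\ge c$ on $[a,a+\Delta]$. Let $S(t)$ be the set of normal nodes in cell $c$. Then:*

*(a) $\mu\ge c$ on $[a,b]$, and $S(t)$ is non-increasing on $[a+\Delta,b]$.*

*(b) Let $a+\Delta\le t\le b-2\Delta$. Suppose that $i\in S(t)$ has a neighbor in $\mathcal R_c$ that either belongs to $\mathcal N\setminus S(t)$, or is misbehaving and reports cells above $c$ throughout $[t,b)$. Then $i\notin S(t+2\Delta)$.*

*Proof.* We claim that no normal node in a cell at most $c+1$ selects $-1$ during $[a,b)$. Otherwise, let $t^*$ be the first such update. Every downward move in progress during $[a+\Delta,t^*)$ began in $[a,t^*)$. It therefore began in a cell at least $c+2$ and stays in cells at least $c+1$. Hence $\mu(t^*)\ge c$. But the selection requires $F+1$ reports at most $c-1$, one of which is normal. This contradiction proves the claim.

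It follows that on $[a+\Delta,b]$ downward motion takes place only in cells at least $c+1$, which gives (a).

In (b), the neighbor reports cells above $c$ throughout $[t,b)$, by (a) or by hypothesis. Node $i$ updates during $[t,t+\Delta)$. From then on it selects $+1$ whenever it is in cell $c$. It thus leaves the cell within a further time $\Delta$, and by (a) it does not return. ∎

## 4 The static protocol

*Proof of Theorem 1.* The slack is given by Lemma 1. By (4), $c:=\liminf_{t\to\infty}\mu(t)$ is an integer. Thus $\mu(t)\ge c$ for all large $t$, with equality at arbitrarily large times.

Since $\tau^{ij}_k\to\infty$, all normal reports are eventually at least $c$. From then on, no normal node in cell $c$ or $c+1$ selects $-1$. After a further time $\Delta$, no normal node enters cell $c$ or moves down within it. The set of normal nodes in cell $c$ is then non-increasing, so it eventually equals a fixed nonempty set $S$.

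We show that $S$ is $c$-closed. Otherwise, some $i\in S$ has a neighbor in $\mathcal R_c\cap(\mathcal N\setminus S)$. That neighbor's reports eventually all exceed $c$. Then $i$ selects $+1$ at all sufficiently late updates and gains at least $\underline\Delta$ each time. This is impossible, since $i$ stays in cell $c$.

We next prove by induction on $m$ that the nodes of $S^m$ eventually remain in cells at most $c+2m$. The case $m=0$ is clear. Assume the claim for $m$, put $h=c+2m$, and let $i\in S^{m+1}\setminus S^m$. At all sufficiently late updates, $i$ holds $F+1$ reports at most $h$. It therefore moves down by at least $\underline\Delta$ whenever $c_i\ge h+2$, so at some such late update $c_i\le h+1$. Afterwards $c_i\le h+2$, because upward moves start only in cells at most $h+1$.

By Assumption 3, $S^\ell=\mathcal N$. All normal nodes thus eventually remain in the cells $c,\dots,c+2\ell$, which gives the accuracy.

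For the last statement, let $\ell=1$ and let the operation be prompt. For $t\ge t_{init}+\Delta$, let $\gamma(t)$ be the minimum of $\mu$ on $[t-\Delta,t]$, and let $S(t)$ be the set of normal nodes in cell $\gamma(t)$. By Lemma 2(a), $\gamma$ is non-decreasing, and $S$ is non-increasing while $\gamma$ is constant.

The first-update argument of Lemma 2, applied from time $0$, shows that $\mu(t)\ge\mu(0)$ under the static protocol. With (4), it follows that $\gamma$ takes at most $D_0/\Delta+K+1$ values. The pair $(\gamma,S)$ is therefore piecewise constant, with at most $(n+1)(D_0+2\varepsilon)/\Delta$ pieces.

Call $t$ *quiet* if the pair is defined and constant on $[t-\Delta,t+2\Delta]$. The other times $t\ge t_{init}$ have measure at most
$$
B:=\Delta+3(n+1)(D_0+2\varepsilon).
$$
At a quiet time, $S$ is nonempty by the definition of $\gamma$, and it is $\gamma$-closed by Lemma 2(b). Hence every other normal node has $F+1$ neighbors in $S$. A normal node in a cell at least $\gamma+3$ made its last update in a cell at least $\gamma+2$, so it is moving down.

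Consider $\Phi:=\max\{0,\,x_M-(\gamma+3)\Delta\}$. It starts at a value at most $D_0+\varepsilon$, jumps only downwards, and has slope at most $1$. Its slope is $-1$ at almost all quiet times at which it is positive. Thus $\Phi>0$ on a set of quiet times of measure at most $D_0+\varepsilon+B$.

Since $x_M-x_m>3\Delta$ implies $\Phi>0$, the required measure is at most $D_0+\varepsilon+2B\le7(n+1)(D_0+2\varepsilon)$. ∎

*Proof of Corollary 1.* Fix $\mathcal M$, and let $S$ be nonempty and $c$-closed. For the full list, put $H:=\mathcal I\setminus\mathcal R_c$. Then $\partial S\subseteq H\cup\mathcal M$, so $|\partial S|\le2F$. In cases (a) and (b), connectivity forces $S\cup\partial S=\mathcal I$, and hence
$$
\mathcal N\setminus S\subseteq H.\tag{6}
$$

(a) By (6), each node of $\mathcal N\setminus S$ has at least $3F-F-(F-1)=F+1$ neighbors in $S$.

(b) By (6), the sequence $S^m$ is constant from $m=F$ on. Suppose that $U:=\mathcal N\setminus S^F$ is nonempty. Each node of $U$ has at most $F$ neighbors in $S^F$, and therefore at least $F+1$ in $U\cup\mathcal M$. In particular, $U$ contains two adjacent nodes. Since $|U\cup\mathcal M|\le2F$, they have at least two common neighbors, which is a contradiction.

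(c) Let $U:=\mathcal N\setminus S^n$. Each node of $S$ has at most $|H|=F$ normal neighbors outside $S$. Each node of $U$ has at most $F$ normal neighbors outside $U$. The hypothesis gives $U=\emptyset$.

(d) We use the following result of [16]. There are absolute constants $C_1,C_2>0$ such that, if each node of a $k$-connected graph on $n$ nodes is kept independently with probability $p$, and $kp^2\ge C_1\log n$, then the kept nodes induce a graph of connectivity at least $C_2kp^2$ with probability at least $1-1/n$.

Assign the nodes independently and uniformly to $F+1$ classes. For large $C$, a given class fails to be $(F+1)$-connected with probability at most $1/n$. By the Chernoff bound, a given node has fewer than $2F+1$ neighbors in a given class with probability at most $n^{-3}$. The total failure probability is at most $2(F+1)/n<1$. Fix an assignment without failures, and use its classes as the list. Assumption 2 holds because the classes are disjoint.

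Every node now has at least $F+1$ neighbors in $\mathcal R_c\setminus\mathcal M$, and this set induces a connected graph. A nonempty $c$-closed set $S$ therefore meets $\mathcal R_c\setminus\mathcal M$, and then contains all of it. Hence $S^1=\mathcal N$. ∎

## 5 Minimal connectivity for generic and rate-limited misbehavior

Call an interval $[t_0,t_0+P]$ with $t_0\ge t_{init}$ *good* if it contains a window $[a,a+W)$ in which all normal updates have sign $1$, and a window of the same length in which they all have sign $-1$. Let $d:=\nu-\mu$.

**Lemma 3.** *Under the hypotheses of Theorem 2, let $[t_0,t_0+P]$ be good, and suppose that*
$$
x_M(t_0)-x_m(t_0)\ge2LP+10\varepsilon.\tag{7}
$$
*Then $d(t_0+P)\le d(t_0)-3K$.*

*Proof.* Call a normal or rate-limited node *low* if its output at $t_0$ is below $(x_m(t_0)+x_M(t_0))/2$, and *high* otherwise. These outputs change by at most $LP$ during the interval. By (7), throughout the interval,
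$$
\text{high nodes are in cells}\ \ge\mu(t_0)+5K,\qquad\text{low nodes are in cells}\ \le\nu(t_0)-5K.\tag{8}
$$

In the generic case, let $M_0=M_1=\mathcal M$. In the rate-limited case, let $M_0$ and $M_1$ be the low and the high misbehaving nodes. At least one of the following statements holds.

- Every nonempty set $S$ of low normal nodes has $|\partial S\setminus M_0|>F$.
- Every nonempty set $S$ of high normal nodes has $|\partial S\setminus M_1|>F$.

Indeed, counterexamples to both would form a split, which in the rate-limited case would be consistent. By symmetry, assume the first statement, and let $[a,a+W)$ be the window with sign $1$.

Put $a_m:=a+m(2n+1)\Delta$, and note that $a_{6K}+\Delta\le a+W$. We claim that
$$
\mu\ge\mu(t_0)-K+m\quad\text{on }[a_m,a_m+\Delta],\qquad m=0,\dots,6K.\tag{9}
$$
For $m=0$ this follows from (5). Assume (9) for some $m<6K$, and apply Lemma 2 on $[a_m,a+W)$ with $c=\mu(t_0)-K+m$. Since $c<\mu(t_0)+5K$, (8) shows that $S(t)$ contains only low nodes.

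Let $t\in[a_m+\Delta,\,a_{m+1}-2\Delta]$, and suppose that $S(t)\ne\emptyset$. The set $\partial S(t)\setminus M_0$ has more than $F$ elements, whereas $\mathcal R_c$ omits only $F$ nodes. So it contains some $j\in\mathcal R_c$. Either $j$ is normal, or it is a high rate-limited node, whose reports exceed $c$ by (8). By Lemma 2(b), $S$ loses a node within time $2\Delta$. Hence $S$ is empty at $a_m+\Delta+2n\Delta=a_{m+1}$, and it stays empty until $a+W$. This proves (9).

In particular, $\mu(a_{6K})\ge\mu(t_0)+5K$. By (5), $\mu(t_0+P)\ge\mu(t_0)+4K$ and $\nu(t_0+P)\le\nu(t_0)+K$. ∎

*Proof of Theorem 2.* The slack is given by Lemma 1.

Suppose that (7) fails at some $t_0\ge t_{init}$. By (5), normal states afterwards stay within $\varepsilon+\Delta\le2\varepsilon$ of $[x_m(t_0),x_M(t_0)]$. Their spread thus remains below $2LP+14\varepsilon\le3LP$, and we can take $T=t_0$.

Now consider $N\ge1$ non-overlapping good intervals, with (7) holding at the start of each. By (4), $d<D_0/\Delta+2K$ at the start of the first. Each interval decreases $d$ by at least $3K$. By (5), each gap between them increases $d$ by at most $2K$. Hence
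$$
0<D_0/\Delta+2K-3KN+2K(N-1)=D_0/\Delta-KN,
$$
so $N<D_0/\varepsilon$. It remains to show that the intervals $[t_{init}+rP,\,t_{init}+(r+1)P]$, $r\ge0$, are all good under the deterministic rules, and that almost surely infinitely many are good with coins.

*Coins.* The two half-open halves of an interval together contain at most $h:=n\lceil2W/\underline\Delta\rceil$ normal updates. Given the past, the probability that all their signs are $1$ in the first half and $-1$ in the second is at least $2^{-h}$. The expected number of intervals up to the next good one is therefore at most $2^h$.

*Counters.* Fix a sign. For normal $i$, every interval of length $3N_i\Delta$ after $t_{init}$ contains a complete run $[t^i_k,t^i_{k+N_i})$ of updates with that sign. The run has length at least $N_i\underline\Delta$. Moreover, $N_i\underline\Delta\ge3N_{i-1}\Delta$ and $N_1\underline\Delta\ge W$. Start from an interval of length $P\ge3N_n\Delta$, and choose nested runs for $i=n,\dots,1$, skipping misbehaving nodes. This gives the required window.

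*Square wave.* For each integer $m$, all normal updates in $[(3m+1)W,(3m+2)W)$ have sign $(-1)^m$. Every interval of length $7W$ contains two consecutive windows of this form. ∎

The necessity proof adapts the covering argument of [17], as used in [3], [6], to sampled signals.

*Proof of Theorem 3.* Suppose that the protocol guarantees slack $\alpha$ and accuracy $\beta$, and fix $A>2\alpha+\beta$. Given a split, put $M:=M_0\cup M_1$ and $X_b:=\partial S_b\setminus M_b$ for $b=0,1$. We build an auxiliary network from the following copies.

- Each node outside $M$ has a *central* copy. Its initial value is $A$ on $S_1$ and $0$ elsewhere.
- For $b=0,1$, each node outside $S_b\cup X_b$ has a *$b$-copy*, with initial value $bA$. In particular, each node of $M_b$ has a $b$-copy.

The *$b$-view* of a node $j$ is its $b$-copy if that exists, and otherwise its central copy if that exists. In the remaining case $j\in X_b\cap M\subseteq M_{1-b}\setminus M_b$, and the $b$-view is its $(1-b)$-copy.

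Each copy runs the protocol of its original, at the same update times and with independent randomness. The $b$-copies, and the central copies of $S_b$, read the $b$-views of their neighbors. All other central copies read the central copy of a neighbor outside $M$, the $0$-copy of a neighbor in $M_0$, and the $1$-copy of a neighbor in $M_1\setminus M_0$.

For fixed $b$, the $b$-views form an execution on $\mathcal G$ with misbehaving set $X_b$, which has at most $F$ nodes by (3). Each of those nodes runs the protocol on corrupted data. All normal nodes start at $bA$. Hence the central copies of $S_b$ almost surely remain within $\alpha$ of $bA$.

The central copies form an execution on $\mathcal G$ with misbehaving set $M$, since they read the central copies of all their neighbors outside $M$. In this execution $S_0$ and $S_1$ are normal and stay at least $A-2\alpha>\beta$ apart. This is the desired contradiction, once we check that the nodes of $M$ behave as stated.

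A node of $M_b\setminus M_{1-b}$ is read as its $b$-copy by every central copy, so it just runs the protocol on corrupted data. This settles the consistent case.

A node $j\in M_0\cap M_1$ must show the output $z^1_j$ of its $1$-copy to $S_1$, and the output $z_j^0$ of its $0$-copy to the other nodes. Choose a smooth periodic function $\varphi$ equal to $1$ at the update times of $S_1$ and to $0$ at those of all other nodes. The single locally Lipschitz output $(1-\varphi)z^0_j+\varphi z^1_j$ then produces the required samples. ∎

## 6 A numerical example

Let $F=1$, and consider the triangles $\{1,2,3\}$ and $\{4,5,6\}$ joined by the edges $\{i,i+3\}$. This graph is $3$-connected but not $2$-robust. Let $\mathcal R_c$ omit the node congruent to $c$ modulo $6$. To make the evolution easy to check, take $\Delta=\underline\Delta=1$ and undelayed updates at integer times.

Node $6$ misbehaves. It reports $100$ to nodes $4$ and $5$, and $-100$ to node $3$. From the initial values below, an MSR algorithm never moves, because every node discards all values different from its own. The static protocol evolves as follows.

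| $t$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|---|
| $x_1$ | 1 | 2 | 3 | 4 | 4 | 5 | 6 | 6 |
| $x_2$ | 1 | 2 | 3 | 4 | 5 | 5 | 5 | 6 |
| $x_3$ | 1 | 1 | 2 | 3 | 4 | 5 | 5 | 6 |
| $x_4=x_5$ | 5 | 6 | 6 | 6 | 6 | 6 | 6 | 6 |

Node $6$ drags nodes $4$ and $5$ as far as cell $6$, where it is ignored. In cell $4$, node $1$ ignores its only higher neighbor, so node $2$ leads. In cell $5$ the roles are exchanged.

## 7 Conclusions

The need for network robustness in memoryless resilient consensus depends on requiring that normal states never leave their initial range. With any positive slack and prompt operation, one-hop ternary controllers with private coins attain the connectivity limits of unrestricted protocols, both for generic and for rate-limited misbehavior. On a broad class of graphs, a static controller suffices even with unbounded delays.

The protocol needs node labels and a common quantization grid, and the full list requires the step $\varepsilon/\binom nF$. Without synchronization, Theorem 2 is mainly a feasibility result: the time bound for coins is exponential, and counters need a step exponentially small in $n$. We do not know whether a static deterministic controller can work on every graph without a split, or whether a list of length polynomial in $n$ and $F$ can suffice at minimal connectivity. Measurement noise and locally bounded fault models also remain to be studied.
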